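\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Contract Scheduling With Non-Adaptive Noisy Queries:\\ Exact Ratios at Optimal Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A contract schedule turns an algorithm that must be told its running time into one that can be interrupted. Angelopoulos and Kamali introduced schedules that are guided by the answers to $n$ binary queries about the interruption, of which up to $e$ are wrong. We solve this problem for deterministic schedules of optimal robustness~4, with queries that are fixed in advance. For all $n$ and all $e<n/2$, the best acceleration ratio is $2^{1+1/\kappa}$, where $\kappa$ is the optimal size of a circular analogue of an error-correcting code. Below~3, the only values that $\kappa$ can take are $3-2/k$ for integers $k$. For large $n$, an error fraction below $1/4$ costs an exponentially small term, whereas between $3/7$ and $1/2$ all the queries together are worth exactly one correct answer. For larger robustness we give bounds that match to first order as the size of the best binary code grows. We also let two schedulers share the same answers, one trusting them and the other guarding against errors. We determine the asymptotic tradeoff between them for robustness~4, and its two extreme boundaries for every robustness. The exact formula extends, at optimal robustness, to multi-instance scheduling, online bidding and searching on the line.
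\end{abstract}

\section{Introduction}

Many intelligent systems must act at a moment that they do not choose. A planner or a diagnostic tool may be asked for its answer at any time, and the answer should reflect the time it has had. Algorithms with this property are called {\em interruptible}. It is often easier to design a {\em contract} algorithm, which is given its running time in advance and promises nothing if stopped earlier. Russell and Zilberstein~\cite{RZ} observed that a contract algorithm becomes interruptible if it is restarted with longer and longer running times.

Formally, a {\em schedule} is an increasing sequence $X=(x_i)_{i\ge1}$ of contract lengths, executed one after the other. Let $\ell(X,T)$ be the length of the longest contract that has finished by time $T$. The {\em acceleration ratio} of $X$ is $\sup_{T\ge1}T/\ell(X,T)$. Doubling has ratio~4, and no schedule does better~\cite{RZ}. The same sequencing question underlies online bidding~\cite{CK} and searching on the line~\cite{BN}.

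Angelopoulos and Kamali~\cite{AK} asked how far the ratio can be lowered by an unreliable prediction of $T$, in the framework of~\cite{LV,PSK}. In one of their models the prediction consists of the answers of $n$ binary experts, some of whom are wrong. This model is our subject.

\subsection{Our setting: non-adaptive binary queries}

A {\em query system} is a map $Q:[1,\infty)\to\{0,1\}^n$. Each bit of $Q(T)$ says whether $T$ lies in a certain subset of the timeline, and these subsets are fixed before any answer is seen. The scheduler receives a word $y$ and runs a schedule $X_y$. We call the map $y\mapsto X_y$ a {\em decoder}. A schedule is {\em $r$-robust} if its acceleration ratio is at most $r$. Since $y$ may be arbitrary, we require every $X_y$ to be $r$-robust. With $d$ denoting Hamming distance, the best guarantee against $e$ wrong answers is
\[
\acc_r(Q,e)=\inf_{(X_y)}\ \sup_{T\ge1}\ \max_{y:\,d(y,Q(T))\le e}\frac{T}{\ell(X_y,T)},
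\qquad \opt_r(n,e)=\inf_Q\acc_r(Q,e).
\]
Queries, decoders and schedules are all deterministic.

Even if $T$ is predicted exactly, an $r$-robust scheduler cannot guarantee less than $c_r=(r-\sqrt{r^2-4r})/2$~\cite{AK}. In particular, $c_4=2$. For $r=4$, two constructions are given in~\cite{AK}. The first, {\sc Ideal}, has the optimal error-free ratio $2^{1+1/2^n}$, but one wrong answer can ruin it. The second, {\sc Robust}, has ratio at most $2^{1+(2e+1)/n}$, and uses the same queries for every $e$. This leaves two questions. What is the best ratio in the presence of errors? And can one query system be nearly as precise as the first construction, and still tolerate errors like the second?

\subsection{Results}

We first determine $\opt_4(n,e)$ for all $e<n/2$. Arrange $p$ binary words of length $n$ on a circle, so that words at least $q$ positions apart differ in more than $2e$ bits. Let $\kappa(n,e)$ be the supremum of $p/q$ over all such arrangements with $p\ge3q-2$. We show that
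\[
\opt_4(n,e)=2^{1+1/\kappa(n,e)}
\]
(Theorem~\ref{thm:exact}). Thus $\kappa$ is the number of schedules among which the noisy answers can effectively choose. It need not be an integer. It is either at least~3, or one of $2,\frac73,\frac52,\frac{13}5,\frac83,\dots$. The main step is a structural lemma that finds such an arrangement inside an arbitrary query system.

For every $r\ge4$ we show that $\opt_r(n,e)-c_r$ is inversely proportional to the size $A$ of the largest code that corrects $e$ errors, and we find the constant as $A\to\infty$ (Theorem~\ref{thm:allr}). For a fixed error fraction $\eta$, the ratio therefore converges to $c_r$ exponentially fast if $\eta<1/4$, and stays away from $c_r$ if $\eta>1/4$. For $r=4$ there is a second threshold at $3/7$, above which repeating a single query is optimal for large $n$.

In the second part, two schedulers read the same answers, each with its own decoder. One trusts the answers, and wants the precision of $Rn$ correct bits. The other guards against $\eta n$ errors. For $r=4$ we determine the best limiting ratio of the second scheduler for all $R\in[0,1]$ and $\eta<1/2$ (Theorem~\ref{thm:tradeoff}). For every $r\ge4$ we find the two extreme boundaries (Theorem~\ref{thm:extreme}). The second scheduler can approach $c_r$ if and only if
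\[
R\le R_\infty(\eta)=\inf_{\lambda\ge0}\Big\{\int_0^1\log_2\big(2^{\lambda s}+2^{-\lambda s}\big)\,ds-2\lambda\eta\Big\}.
\]
It can stay below~4 if and only if $R\le h(\frac12-\eta)$, where $h$ is the binary entropy. In particular, at any constant error fraction, every query system that is as precise as {\sc Ideal} is asymptotically no better than having no prediction.

Last, we extend the exact formula to online bidding and to the two settings proposed in the conclusion of~\cite{AK}, namely multiple instances and searching on the line. In each case the robustness is the optimal one (Theorem~\ref{thm:other}).

\paragraph{Other related work}
The closest works are~\cite{AAK,AK23}. The first settles the case $e=0$ for every $r$. Both give upper bounds with errors, using R\'enyi--Ulam strategies that choose each query after seeing the previous answers. Their lower bounds rest on a sphere-packing count. They approach the error-free limit for every $\eta<1/2$, and so do not detect the thresholds above. Distributional predictions are studied in~\cite{ABDS}, sensitivity to small errors in~\cite{EADL}, and randomized schedules in~\cite{ZDDPA}.

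Our arrangements of words are homomorphic images of circular cliques~\cite{Vince,BH}. Such images in the cube were studied, as coverings by cuts, in~\cite{Samal,EFJT}. Our structural lemma is close in spirit to Pach's description of the triangle-free graphs in which every independent set has a common neighbor~\cite{Pach}. Serving two decoders by clouds of codewords is the idea behind superposition coding~\cite{Cover} and unequal error protection~\cite{BZZPP}. The curve $h(\frac12-\eta)$ is the one given by Harper's isoperimetric theorem~\cite{Harper}.

\subsection{Preliminaries}

Logarithms are to base~2 unless indicated, and $\{t\}$ is the fractional part of $t$. For $r\ge4$, let $c=c_r\le b=b_r$ be the roots of $z^2-rz+r$. Then $c=b/(b-1)$, $b=c/(c-1)$ and $bc=r$. A schedule $X$ {\em $\rho$-serves} $T$ if $T/\ell(X,T)\le\rho$. We write $S_i=x_1+\dots+x_i$ and $\sigma_i=S_i/x_i$.

For $a>1$ and $\varphi\in[0,1)$, let $X_{a,\varphi}$ have lengths $x_i=(a-1)a^{\varphi+i-3}$. Its $i$-th contract ends by time $a^{\varphi+i-2}$, so
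\begin{equation}\label{eq:exp}
\frac{T}{\ell(X_{a,\varphi},T)}\le\frac{a}{a-1}\,a^{\{\log_aT-\varphi\}}\qquad\text{for all }T\ge1.
\end{equation}
This schedule is 4-robust for $a=2$, and $r$-robust for $a=b$. In any schedule $1/\sigma_{i+1}=1-S_i/S_{i+1}$, and therefore
\begin{equation}\label{eq:rec}
S_{i+1}\le\rho x_i\quad\Longrightarrow\quad\sigma_i<\rho\ \text{ and }\ \sigma_{i+1}\ge\frac{\rho}{\rho-\sigma_i}.
\end{equation}
The next three lemmas describe robust schedules at large times. The first is essentially known~\cite{AK}. A decoder has finitely many schedules, so each lemma applies to all of them at once.

\begin{lemma}\label{lem:sigma}
Every $r$-robust schedule has $\liminf\sigma_i\ge c$. If $r=4$, then $\sigma_i\to2$ and $S_{i+1}/S_i\to2$.
\end{lemma}
\begin{proof}
For large $i$, an interruption just before $S_{i+1}$ shows that $S_{i+1}\le rx_i$. The bound in~\eqref{eq:rec} increases with $\sigma_i$. Hence the lower and the upper limit of $\sigma_i$ both satisfy $s(r-s)\ge r$, and lie in $[c,b]$. For $r=4$ this interval is $\{2\}$, and $S_{i+1}/S_i=\sigma_{i+1}/(\sigma_{i+1}-1)$.
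\end{proof}

\begin{lemma}\label{lem:pair}
Let $X$ be $r$-robust, $\rho\ge c$, and $\rho/c<\alpha\le\beta<c/(\rho-1)$. If $T$ is large enough and $T'/T\in[\alpha,\beta]$, then $X$ does not $\rho$-serve both $T$ and $T'$.
\end{lemma}
\begin{proof}
Choose $c'<c$ with $\rho/c'<\alpha$ and $\beta<c'/(\rho-1)$. Suppose that both times are served, and let $x_i=\ell(X,T)$. For large $T$ we have $T\ge S_i\ge c'x_i$. If $\ell(X,T')=x_i$, then $T'\le\rho T/c'<\alpha T$. Otherwise $T'\ge S_i+\ell(X,T')\ge(c'T+T')/\rho$, which gives $T'>\beta T$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $X$ be 4-robust, $0<L<1$ and $\rho<2^{1+L}$. For all large $t$, the set of $\theta\in[0,1)$ such that $X$ $\rho$-serves $2^{t+\theta}$ lies in an arc of length $L$ of the circle $\mathbb R/\Z$.
\end{lemma}
\begin{proof}
Choose $\delta\in(0,L/3)$ with $\rho\le2^{1+L-3\delta}$. By Lemma~\ref{lem:sigma}, for large $i$ every served $T\in[S_i,S_{i+1})$ has $\log T-\log S_i\le L-2\delta$, and $|\log S_{i+1}-\log S_i-1|\le\delta$. The window $[t,t+1)$ meets at most three of the intervals $[\log S_i,\log S_{i+1})$. Their left endpoints lie, modulo~1, in an arc of length $2\delta$.
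\end{proof}

The {\em circular clique} $K_{p/q}$ has vertex set $\Z_p$, with $i$ and $j$ adjacent if their cyclic distance is at least $q$. Thus $K_{p/1}$ is complete, and $K_{(2k+1)/k}$ is a cycle of length $2k+1$. If $p'/q'\le p/q$, then $i\mapsto\lfloor ip/p'\rfloor$ is a homomorphism from $K_{p'/q'}$ to $K_{p/q}$~\cite{BH}. A pair $(p,q)$ of positive integers is {\em admissible} if $p\ge3q-2$. The ratios of admissible pairs are the numbers $3-2/k$, for $k\ge1$, and the rationals that are at least~3.

A {\em $(p,q)$-code} is a list $z_0,\dots,z_{p-1}\in\{0,1\}^n$, possibly with repetitions, such that $d(z_i,z_j)>2e$ for every edge $ij$ of $K_{p/q}$. We define
\[
\kappa(n,e)=\sup\{p/q:\ (p,q)\text{ is admissible and a $(p,q)$-code exists}\}.
\]
Let $A=A(n,2e+1)$ be the largest $p$ for which a $(p,1)$-code, that is, an ordinary code, exists. The homomorphisms above show that $A\le\kappa(n,e)\le A+1$. If $e<n/2$, then $A\ge2$.

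\section{Queries for a given error bound}

\begin{theorem}\label{thm:exact}
For all integers $0\le e<n/2$, we have $\opt_4(n,e)=2^{1+1/\kappa(n,e)}$.
\end{theorem}

We begin with the lower bound. Sample $N$ interruptions around the circle of Lemma~\ref{lem:rigid}, and join two of them if their words cannot be confused. Distant samples must be joined, which already gives a circular clique. If its ratio is below~3, however, it need not be admissible. We then use a second constraint: of three samples that surround the circle, two must be joined. The next lemma shows that these extra edges, however they are placed, contain an admissible circular clique whose ratio is at least as large.

\begin{lemma}\label{lem:graph}
Let $m\ge1$ and $N>2(m+1)$. Let $G$ be a graph on $\Z_N$ such that
\begin{itemize}
\item[(a)] any two vertices at cyclic distance more than $m$ are adjacent;
\item[(b)] any three vertices whose three cyclic gaps are at most $m$ span an edge.
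\end{itemize}
Then there is a homomorphism $K_{p/q}\to G$ for some admissible $(p,q)$ with $p/q\ge N/(m+1)$ and $p\le\max\{N,7\}$.
\end{lemma}
\begin{proof}
If $N>3m$, take $(p,q)=(N,m+1)$ and use (a). Suppose then that $N\le3m$. We may assume that $G$ has no triangle, since otherwise $(3,1)$ will do. Put $g=N-2(m+1)\ge1$. For $0\le j\le g$, the vertices $u$ and $u+j$ have the common neighbor $u+j+m+1$. In the walks below, $*$ stands for such a neighbor.

\smallskip\noindent{\em Step 1: $G$ has a closed walk of length 7.}
Let $j+1$ be the least positive integer adjacent to $0$, so that $j\le m$. If $j\le g$, then $0,*,j,*,j+1,0$ is a closed walk of length~5, which extends to length~7 by repeating an edge. Otherwise $j$ is not adjacent to $0$, and $N-m-1\le j+m$. Let $w$ be the largest neighbor of $0$ in $[N-m-1,j+m]$; one exists by (a). Then $w+1$ is adjacent to $j$. This follows from (a) if $w=j+m$, and otherwise from (b) applied to $0,j,w+1$. Now $0,w,*,w+1,j,*,j+1,0$ has length~7.

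Thus $K_{7/3}\to G$, and we may assume that $N/(m+1)>7/3$.

\smallskip\noindent{\em Step 2: lifting to the integers.}
The {\em length} of a pair $(u,v)\in\Z^2$ is $v-u$. Let $E_0$ consist of all pairs of length more than $m$, together with the pairs of length in $[N-2m,m]$ that are adjacent modulo $N$. All these lengths are positive. A {\em tour} is a triple of pairs $(w,u),(u,v),(v,w+N)$, where $w,u,v$ are any integers. Every tour meets $E_0$. Indeed, if its three lengths are at most $m$, then each is at least $N-2m$, and (b) applies.

Suppose that some tour lies entirely in $E_0$. As $G$ has no triangle, one of its lengths is at least $N-m$. The other two pairs have total length at most $m$, and so are edges of $G$. Hence $2(N-2m)\le m$, which gives $N/(m+1)<5/2$. One of these two edges has length at most $m/2$, and $m/2<2g$ because $N>7(m+1)/3$. Its ends are therefore also joined by a walk of length~4. So $K_{5/2}\to G$, and we are done. From now on, no tour lies entirely in $E_0$.

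\smallskip\noindent{\em Step 3: reordering the vertices.}
Consider the subsets of $E_0$ that are invariant under translation by $(N,N)$, contain all pairs of length more than $m$, and meet every tour. There are finitely many; let $E$ be a minimal one. Put $\Out(u)=\{v:(u,v)\in E\}$ and $\In(u)=\{w:(w,u)\in E\}$. We claim that
\begin{align}
\Out(u)\not\subseteq\Out(u')&\ \Longrightarrow\ \In(u)\subseteq\In(u')&&\text{for all }u,u',\label{eq:cross}\\
\Out(u')\subseteq\Out(u)&\iff\In(u)\subseteq\In(u')&&\text{for }u<u'.\label{eq:min}
\end{align}
For~\eqref{eq:cross}, take $v\in\Out(u)\setminus\Out(u')$ and $w\in\In(u)$. The tour through $w,u,v$ does not lie in $E$, so $(v,w+N)\notin E$. The tour through $w,u',v$ meets $E$, so $(w,u')\in E$.

For~\eqref{eq:min}, suppose that $\Out(u')\subseteq\Out(u)$ and $w\in\In(u)\setminus\In(u')$. Then $0<u-w<u'-w\le m$. For every $v$, the tour through $w,u',v$ shows that $(u',v)$ or $(v,w+N)$ is in $E$. Hence $(u,v)$ or $(v,w+N)$ is in $E$. Neither is a translate of $(w,u)$, since $u\not\equiv w\pmod N$. So we can delete $(w,u)$ and its translates and still meet every tour, contrary to minimality. The converse is symmetric: if $\In(u)\subseteq\In(u')$ and $v\in\Out(u')\setminus\Out(u)$, then $(u',v)$ and its translates can be deleted.

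Write $u\preceq u'$ if $\Out(u')\subseteq\Out(u)$ and $\In(u)\subseteq\In(u')$. This preorder is total. Indeed, if $u<u'$ and $u\not\preceq u'$, then both inclusions fail by~\eqref{eq:min}, and two applications of~\eqref{eq:cross} give $u'\preceq u$. Break ties by the usual order, to obtain a linear order $\trianglelefteq$ on $\Z$ that is invariant under adding $N$. If $(u,v)\in E$, then $v\in\Out(u)\setminus\Out(v)$, so $u\vartriangleleft v$. In particular, the new order agrees with the usual one on integers more than $m$ apart.

\smallskip\noindent{\em Step 4: a periodic orbit.}
We finish with a standard rotation-number argument (compare~\cite{AA}). Let $F(u)$ be the $\trianglelefteq$-least element of $\Out(u)$. Then $F$ is monotone for $\trianglelefteq$, it commutes with adding $N$, and $\Out(u)=\{v:F(u)\trianglelefteq v\}$. Take a cycle of $F$ modulo $N$, say of length $p$. List the integers whose residues lie on it as $(o_i)_{i\in\Z}$, in $\trianglelefteq$-increasing order. Then $o_{i+p}=o_i+N$. Since $F$ is an increasing bijection of this list, $F(o_i)=o_{i+q}$ for some $q\ge1$. Hence
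\[
(o_i,o_j)\in E\iff j-i\ge q.
\]
The tour through $o_0,o_{q-1},o_{2q-2}$ meets $E$, so $p-(2q-2)\ge q$, and $(p,q)$ is admissible.

If $q\le j-i\le p-q$, then both $(o_i,o_j)$ and $(o_j,o_i+N)$ are in $E$. So $o_i$ and $o_j$ are adjacent in $G$: by the definition of $E_0$ if one of these pairs has length at most $m$, and by (a) otherwise. This gives the homomorphism.

Finally, $u+m+1\in\Out(u)$ for all $u$, so by induction $o_{kq}\trianglelefteq o_0+k(m+1)$ for $k\ge0$. With $k=jp$ this gives $jqN\le jp(m+1)+m$ for all $j\ge1$. Thus $p/q\ge N/(m+1)$.
\end{proof}

\begin{lemma}\label{lem:extract}
Let $0<L<1/2$ and $\acc_4(Q,e)<2^{1+L}$. Let $m=\lceil LN\rceil$ satisfy $N>2(m+1)$, and let $t$ be large enough. Choose any $T_u\in[2^{t+u/N},2^{t+(u+1)/N})$ for $u=0,\dots,N-1$. Then some $(p,q)$-code consists of words $Q(T_u)$, where $(p,q)$ is admissible, $p/q\ge N/(m+1)$ and $p\le\max\{N,7\}$.
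\end{lemma}
\begin{proof}
We first note that three words with pairwise distances at most $2e$ are within distance $e$ of a common word. Let $d_1\ge d_2\ge d_3$ be their distances from their bitwise majority. The first two words are at distance $d_1+d_2$, so $d_1+d_2\le2e$. If $d_1\le e$, take the majority. Otherwise move $d_1-e$ steps from it towards the first word. The three distances become at most $e$, $d_2+d_1-e$ and $d_3+d_1-e$, none of which exceeds $e$.

Fix a decoder of ratio $\rho<2^{1+L}$. Join $u$ and $v$ if $d(Q(T_u),Q(T_v))>2e$. If two or three vertices span no edge, then their words are within distance $e$ of some $y$, so $X_y$ $\rho$-serves their interruptions. By Lemma~\ref{lem:rigid} they lie among $m+1$ cyclically consecutive vertices. For two vertices this is condition (a) of Lemma~\ref{lem:graph}. For three it leaves a gap of at least $N-m>m$, which gives (b). That lemma now yields the code.
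\end{proof}

For the matching upper bound we allow a set of words in place of each codeword, as this will be needed in Section~\ref{sec:shared}.

\begin{lemma}\label{lem:decode}
Let $(p,q)$ be admissible and $a\in\{2,b\}$. Let $B_0,\dots,B_{p-1}\subseteq\{0,1\}^n$ be such that $B_i$ and $B_j$ are at distance more than $2e$ for every edge $ij$ of $K_{p/q}$. If $Q(T)\in B_{\lfloor p\{\log_aT\}\rfloor}$ for all $T$, then $\acc_r(Q,e)\le\frac a{a-1}a^{q/p}$.
\end{lemma}
\begin{proof}
Given $y$, let $J$ be the set of indices $i$ such that $B_i$ has a word within distance $e$ of $y$. It is independent in $K_{p/q}$, and we may assume that it is not empty. Fix $i\in J$, and represent the elements of $J$ by integers in $[i-q+1,i+q-1]$. Two representatives differ by at most $2q-2\le p-q$. As they are not adjacent, they differ by less than $q$. So $J\subseteq\{j,\dots,j+q-1\}$ modulo $p$, for some $0\le j<p$. Run $X_{a,j/p}$ and apply~\eqref{eq:exp}.
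\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The upper bound is Lemma~\ref{lem:decode} with $a=2$ and $B_i=\{z_i\}$. If the lower bound failed, some $Q$ would have $\acc_4(Q,e)<2^{1+L}$ with $0<L<1/\kappa\le1/2$. Lemma~\ref{lem:extract} would give $\kappa\ge N/(\lceil LN\rceil+1)$ for all large $N$. Hence $\kappa\ge1/L$, a contradiction.
\end{proof}

For $r>4$ we do not obtain an exact formula. We do locate the effective number of schedules up to an additive term that depends only on $r$.

\begin{theorem}\label{thm:allr}
For all $r\ge4$ and $0\le e<n/2$, with $A=A(n,2e+1)$,
\[
c_r\,b_r^{1/(A+b_r)}\le\opt_r(n,e)\le c_r\,b_r^{1/A}.
\]
Hence, for fixed $r$, we have $\opt_r(n,e)-c_r\sim c_r\ln(b_r)/A$ as $A\to\infty$.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:decode} with $(p,q)=(A,1)$ and $a=b$. For the lower bound, take a query system and a decoder of ratio $\rho=cz$. By Lemma~\ref{lem:sigma}, $z\ge1$. Suppose that $z^A<c/(\rho-1)$, and pick $\alpha>z$ with $\alpha^A<c/(\rho-1)$. By Lemma~\ref{lem:pair}, for large $T$ no schedule of the decoder $\rho$-serves two of $T,\alpha T,\dots,\alpha^AT$. Their $A+1$ words are then pairwise more than $2e$ apart, which is impossible. So $z^A(\rho-1)\ge c$. By Bernoulli's inequality,
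\[
\rho-1=(c-1)\big(1+b(z-1)\big)\le(c-1)z^b.
\]
Therefore $z^{A+b}\ge c/(c-1)=b$.
\end{proof}

\begin{corollary}\label{cor:thresholds}
Fix $r\ge4$ and $\eta\in(0,1/2)$. Let $e=\lfloor\eta n\rfloor$, and let $n$ be large.
\begin{itemize}
\item[(i)] If $\eta<1/4$, then $\opt_r(n,e)=c_r+2^{-\Theta(n)}$. If $\eta>1/4$, then $\opt_r(n,e)=c_r+\Omega(1)$.
\item[(ii)] If $2/5<\eta<3/7$, then $\opt_4(n,e)=2^{10/7}$. If $\eta>3/7$, then $\opt_4(n,e)=2^{3/2}=\opt_4(1,0)$.
\end{itemize}
\end{corollary}
\begin{proof}
For $\eta<1/4$ we have $2^{(1-h(2\eta))n}\le A\le2^n$~\cite{Gilbert}. For $\eta>1/4$, $A$ is bounded independently of $n$~\cite{Plotkin}. This gives (i).

For (ii) we use the known count of cuts in an odd cycle (see~\cite{EFJT}). Around a cycle of $2k+1$ words, each bit changes at most $2k$ times. So a $(2k+1,k)$-code needs $(2k+1)(2e+1)\le2kn$, which fails for $\eta>k/(2k+1)$. For $\eta<k/(2k+1)$ such a code exists: use $\lfloor n/(2k+1)\rfloor$ copies of each cut of the cycle that misses exactly one edge. Now take $k=2,3$, and recall that the only admissible ratios in $[2,5/2)$ are $2$ and $7/3$.
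\end{proof}

\noindent{\bf Example.}
Let $n=4$ and $e=1$. Only two messages can be conveyed reliably, and using them gives ratio $2^{3/2}\approx2.83$. But the words
\[
0000,\ 1000,\ 1100,\ 1110,\ 1111,\ 0111,\ 0011,\ 0001
\]
form an $(8,3)$-code, which gives ratio $2^{11/8}\approx2.59$.

\section{Queries shared by two schedulers}\label{sec:shared}

We now ask one query system to serve both a scheduler that trusts the answers and one that does not. Let $\eta\in(0,1/2)$ and $R\in[0,1]$. A ratio $\rho$ is {\em achievable at $(\eta,R)$} if, for every $\varepsilon\in(0,\eta)$ and all large $n$, some system $Q$ of $n$ queries has
\begin{equation}\label{eq:ach}
\acc_r(Q,0)\le c_r+2^{-(R-\varepsilon)n}\qquad\text{and}\qquad\acc_r(Q,\lfloor(\eta-\varepsilon)n\rfloor)\le\rho+\varepsilon.
\end{equation}
The two bounds may be attained by different decoders. By Theorem~\ref{thm:allr}, the first one asks for the precision of about $Rn$ correct bits. For $R=0$ it is vacuous.

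The answer is given by an entropy maximization that does not involve $n$. For $p/q\ge2$, let
\[
R_{p/q}(\eta)=\max\big\{\min_i\E h(P_i):\ \E|P_i-P_j|\ge2\eta\text{ for every edge $ij$ of }K_{p/q}\big\},
\]
where $P$ ranges over random vectors in $[0,1]^p$, and $\max\emptyset=-\infty$. By the homomorphisms between circular cliques, this depends only on $p/q$ and is non-increasing in it. The laws on $[0,1]^p$ form a weakly compact set. Hence the maximum is attained, and the set $\{(\eta,R):R\le R_{p/q}(\eta)\}$ is closed. At integers there is an explicit form.

\begin{lemma}\label{lem:formula}
For an integer $M\ge2$, let $s_k=(2k-M-1)/(M-1)$. Then
\[
R_M(\eta)=\inf_{\lambda\ge0}\Big\{\frac1M\sum_{k=1}^M\log\big(2^{\lambda s_k}+2^{-\lambda s_k}\big)-2\lambda\eta\Big\}.
\]
Moreover, $R_2(\eta)=h(\frac12-\eta)$ and $\inf_MR_M(\eta)=R_\infty(\eta)$.
\end{lemma}
\begin{proof}
For $\pi_1\le\dots\le\pi_M$, the average of $|\pi_i-\pi_j|$ over all pairs $i<j$ is $\frac1M\sum_ks_k(2\pi_k-1)$. We claim that
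\[
R_M(\eta)=\max\Big\{\frac1M\sum_kh(\pi_k):\ \pi\in[0,1]^M,\ \frac1M\sum_ks_k(2\pi_k-1)\ge2\eta\Big\}.
\]
Given $P$, let $\pi_k$ be the expectation of its $k$-th smallest entry, and use the concavity of $h$. Given $\pi$, sort it, which preserves the constraint, and let $P$ be a uniformly random permutation of it. This proves the claim. For $M=2$ the constraint is $\pi_2-\pi_1\ge2\eta$, which gives $R_2$. The general formula follows by Lagrange duality, since $\max_\pi[h(\pi)+t(2\pi-1)]=\log(2^t+2^{-t})$.

For fixed $\lambda$, the function $\log(2^{\lambda s}+2^{-\lambda s})$ is even and convex. Its average over the $s_k$ is at least its trapezoidal average on $[-1,1]$, hence at least its mean, and it tends to that mean. Exchanging the two infima gives $R_\infty$.
\end{proof}

\begin{theorem}\label{thm:extreme}
Let $r\ge4$, $\eta\in(0,1/2)$ and $R\in[0,1]$.
\begin{itemize}
\item[(i)] The ratio $c_r$ is achievable at $(\eta,R)$ if and only if $R\le R_\infty(\eta)$.
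\item[(ii)] If $R\le h(\frac12-\eta)$, then $2^{3/2}$ is achievable. Otherwise no ratio below~4 is achievable.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:tradeoff}
Let $r=4$, $\eta\in(0,1/2)$ and $R\in[0,1]$. The least achievable ratio is $2^{1+1/\kappa^*}$, where
\[
\kappa^*=\sup\big(\{1\}\cup\{p/q\ge2:\ (p,q)\text{ is admissible and }R\le R_{p/q}(\eta)\}\big)\in[1,\infty].
\]
Moreover, for every integer $M\ge2$, the ratio $2^{1+1/M}$ is achievable if and only if $R\le R_M(\eta)$.
\end{theorem}

The proofs use four lemmas. The first builds queries from a random vector $P$. The next two go in the opposite direction: a precise query system uses many words on every short interval of time, and large sets of words yield a random vector of high entropy. The last one handles the integer levels.

\begin{lemma}\label{lem:clouds}
Let $(p,q)$ be admissible, $p/q\ge2$, and $R\le R_{p/q}(\eta)$. Then $\frac a{a-1}a^{q/p}$ is achievable at $(\eta,R)$ for $a\in\{2,b\}$.
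\end{lemma}
\begin{proof}
Take an optimal $P$. At a loss of $\varepsilon/2$ in each $\E h(P_i)$ and each $\E|P_i-P_j|$, we may assume that $P$ is uniform on a finite list $\pi^1,\dots,\pi^s$. Divide the coordinates into $s$ blocks of length $n'=\lfloor n/s\rfloor$, and set the remaining ones to zero. Let $B_i$ consist of the words with exactly $\lfloor n'\pi^k_i\rfloor$ ones in block $k$, for every $k$. Then $\log|B_i|\ge(R-\varepsilon/2)n-o(n)$. For an edge $ij$, comparing the weights block by block shows that $B_i$ and $B_j$ are at distance at least $(2\eta-\varepsilon/2)n-O(s)>2(\eta-\varepsilon)n$.

If $R=0$, Lemma~\ref{lem:decode} completes the proof. Otherwise assume $\varepsilon<R$, and let $K=\lceil b2^{(R-\varepsilon)n}\rceil$. Since $|B_i|\ge pK$ for large $n$, we can select $K$ words from each $B_i$ so that no word is selected twice. Let $Q(T)$ be the selected word number $\lfloor K\{\log_bT\}\rfloor$ of the set $B_{\lfloor p\{\log_aT\}\rfloor}$, counting from zero. Lemma~\ref{lem:decode} gives the second bound in~\eqref{eq:ach}. Without errors the word determines $\{\log_bT\}$ up to $1/K$, so~\eqref{eq:exp} gives ratio at most $cb^{1/K}\le c+b/K$.
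\end{proof}

\begin{lemma}\label{lem:rich}
For $1<\gamma<b$ there is $C=C(r,\gamma)$ with the following property. If $\delta>0$ and $\acc_r(Q,0)\le c+\delta$, then $Q$ takes at least $1/(C\delta)$ values on $[T,\gamma T)$, for all large $T$.
\end{lemma}
\begin{proof}
By enlarging $C$, we may assume that $\delta$ is so small that $\alpha=1+3\delta/c$ satisfies $\alpha<\gamma<c/(c+2\delta-1)$. Take a decoder of error-free ratio at most $c+2\delta$. By Lemma~\ref{lem:pair}, the times $\alpha^kT$ in $[T,\gamma T)$ receive distinct words. There are at least $c\ln(\gamma)/(3\delta)$ of them.
\end{proof}

The next lemma applies Marton's sequential coupling~\cite{Marton} to many sets at once. For bits, a single uniform variable couples every pair optimally.

\begin{lemma}\label{lem:couple}
For any non-empty $B_1,\dots,B_N\subseteq\{0,1\}^n$ there are words $z_u\in B_u$ and a random vector $P\in[0,1]^N$ such that, for all $u,v$,
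\[
\E h(P_u)\ge\frac{\log|B_u|}n-\frac{2N}{\sqrt n}\qquad\text{and}\qquad\E|P_u-P_v|\ge\frac{d(z_u,z_v)}n-\frac{2N}{\sqrt n}.
\]
\end{lemma}
\begin{proof}
Let $U_1,\dots,U_n$ be independent and uniform in $(0,1)$. We generate words $Z_u\in B_u$ bit by bit. Among the words of $B_u$ that agree with the first $t-1$ bits of $Z_u$, let $\pi_{u,t}$ be the fraction whose $t$-th bit is~1. The $t$-th bit of $Z_u$ is~1 exactly when $U_t<\pi_{u,t}$. Let $w_{u,t}$ be $\pi_{u,t}$ if this bit is~1, and $1-\pi_{u,t}$ otherwise. Then $\prod_tw_{u,t}=1/|B_u|$.

Given $U_1,\dots,U_{t-1}$, the variable $-\log w_{u,t}$ has mean $h(\pi_{u,t})$. Its second moment is at most~3, because $x\log^2x\le3/2$ on $[0,1]$. The $t$-th bits of $Z_u$ and $Z_v$ differ with conditional probability $|\pi_{u,t}-\pi_{v,t}|$. Hence each of the at most $N^2$ variables
\[
\log|B_u|-\sum_th(\pi_{u,t}),\qquad d(Z_u,Z_v)-\sum_t|\pi_{u,t}-\pi_{v,t}|\quad(u<v)
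\]
is a sum of martingale differences, with second moment at most $3n$. In some outcome the sum of their squares is at most $3N^2n$, so each is at most $2N\sqrt n$. Fix this outcome. Put $z_u=Z_u$, and let $P=(\pi_{u,t})_u$ for a uniformly random $t\in\{1,\dots,n\}$.
\end{proof}

A circular clique of ratio just below $M$ contains no $M$-clique. For our maximization it is nevertheless almost as restrictive as one. The reason is that inner products cannot encode a long linear order, a fact known as the stability of Hilbert space~\cite{KM}. We give a direct proof.

\begin{lemma}\label{lem:stable}
Let $M\ge3$ be an integer. If $R\le R_{M-1/q}(\eta)$ for all integers $q\ge1$, then $R\le R_M(\eta)$.
\end{lemma}
\begin{proof}
Let $q=2^J$ and $p=Mq-1$, and let $P$ be optimal for $K_{p/q}$. Consider the vertices $iq+s$ modulo $p$, for $0\le i<M$ and $0\le s<q$. Let $i<j$. If $j-i\le M-2$, then $iq+s$ and $jq+t$ are adjacent whenever $s<t$. If $j-i=M-1$, they are adjacent whenever $s>t$.

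Let $U$ be uniform in $(0,1)$ and independent of $P$. Let $f_{i,s}$ be $1$ if $U<P_{iq+s}$, and $-1$ otherwise. These are unit vectors in $L^2$, and $\langle f_{i,s},f_{j,t}\rangle=1-2\E|P_{iq+s}-P_{jq+t}|$. For a dyadic interval $D\subseteq\{0,\dots,q-1\}$, let $f_{i,D}$ be the average of $f_{i,s}$ over $s\in D$, and let $D^-,D^+$ be the two halves of $D$.

The average of $\sum_i\|f_{i,D}\|^2$ over the intervals of a given size lies in $[0,M]$. When the size is halved, it grows by the average of $\sum_i\|f_{i,D^+}-f_{i,D}\|^2$. There are $J$ halvings, so some $D$ has $\|f_{i,D^\pm}-f_{i,D}\|\le\sqrt{M/J}$ for all $i$. For $i<j$, one of $\langle f_{i,D^-},f_{j,D^+}\rangle$ and $\langle f_{i,D^+},f_{j,D^-}\rangle$ is an average over edges, and so is at most $1-4\eta$. Hence $\langle f_{i,D},f_{j,D}\rangle\le1-4\eta+2\sqrt{M/J}$.

Now put $P'_i=P_{iq+t_i}$, where the $t_i$ are uniform in $D$, and independent of each other and of $P$. Then $\E h(P'_i)\ge R$, and $\E|P'_i-P'_j|\ge2\eta-\sqrt{M/J}$ for $i\ne j$. Let $J\to\infty$ and use closedness.
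\end{proof}

In the lower bounds below, $Q$ satisfies~\eqref{eq:ach} and $e=\lfloor(\eta-\varepsilon)n\rfloor$. We fix a number of intervals of the form $[T,\gamma T)$, where their number and $\gamma$ do not depend on $n$ or $\varepsilon$, and place them far enough along the timeline. By Lemma~\ref{lem:rich}, $Q$ takes at least $2^{(R-\varepsilon)n-O(1)}$ values on each. We apply Lemma~\ref{lem:couple} to these sets of values, let $n\to\infty$, and then let $\varepsilon\to0$.

\begin{proof}[Proof of Theorem~\ref{thm:extreme}]
The positive statements follow from Lemmas~\ref{lem:formula} and~\ref{lem:clouds}. For (i) take $a=b$ and $(p,q)=(M,1)$ with $M$ large. For (ii) take $a=2$ and $(p,q)=(2,1)$.

Suppose that $c$ is achievable, and fix $M\ge2$. Use the intervals $[Tb^{k/M},Tb^{(k+1/2)/M})$ for $0\le k<M$. The ratio of two times from different intervals lies in $[b^{1/(2M)},b^{1-1/(2M)}]$. This range is contained in $(\rho/c,c/(\rho-1))$ when $\rho=c+2\varepsilon$ and $\varepsilon$ is small. By Lemma~\ref{lem:pair}, words from different intervals are more than $2e$ apart. Lemma~\ref{lem:couple} then gives $P$ with $\E h(P_k)\ge R-\varepsilon-o(1)$, and $\E|P_j-P_k|\ge2(\eta-\varepsilon)-o(1)$ for $j\ne k$. By closedness $R\le R_M(\eta)$. As $M$ was arbitrary, (i) follows.

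Suppose next that some $\rho<4$ is achievable. Choose $\rho_1\in(\rho,4)$ and $\gamma\in(1,2)$ with $\rho_2=\gamma^2\rho_1<4$. We claim that for some $M$, and for every $T$, no schedule $\rho_1$-serves a point in each of the intervals $[\gamma^kT,\gamma^{k+1}T)$, $0\le k<M$. Such a schedule would $\rho_2$-serve all of $[\gamma T,\gamma^MT]$. Each index $i$ with $S_{i+1}\in(\gamma T,\gamma^MT]$ would have $S_{i+1}\le\rho_2x_i$. By~\eqref{eq:rec} it would satisfy
\[
1\le\sigma_i<\rho_2\qquad\text{and}\qquad\sigma_{i+1}\ge\frac{\rho_2}{\rho_2-\sigma_i}\ge\frac4{\rho_2}\,\sigma_i.
\]
So the number of these indices is at most some $I=I(\rho_2)$. Each has $S_{i+1}\le\rho_2S_i$, and the last completion up to time $\gamma^MT$ occurs no earlier than $\gamma^MT/\rho_2$. Thus $\gamma^{M-1}\le\rho_2^{I+1}$, which fails for large $M$. This proves the claim.

Apply Lemma~\ref{lem:couple} to the sets of values of $Q$ on these $M$ intervals, together with one more set $B_*=\{0,1\}^n$. For small $\varepsilon$ some decoder has ratio at most $\rho_1$. By the claim, applied to its schedule $X_{z_*}$, there is $k$ with $d(z_k,z_*)>e$. By symmetry and concavity of $h$, every random variable $W\in[0,1]$ satisfies
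\[
\E h(W)\le h\big(\tfrac12-\E|W-\tfrac12|\big).
\]
Since $\E h(P_*)\ge1-o(1)$, we get $\E|P_*-\frac12|=o(1)$. Hence $\E|P_k-\frac12|\ge\eta-\varepsilon-o(1)$, and
\[
R-\varepsilon-o(1)\le\E h(P_k)\le h\big(\tfrac12-\eta+\varepsilon+o(1)\big).
\]
This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
If $\kappa^*>1$, then $2^{1+1/\kappa^*}$ is achievable by Lemma~\ref{lem:clouds}. If $\kappa^*=1$, take queries that attain the upper bound of Theorem~\ref{thm:allr} for $e=0$; every decoder has ratio at most~4.

Conversely, let $\rho<2^{1+L}$ be achievable, where $0<L\le1$. It suffices to show that $\kappa^*\ge1/L$. If $L\ge1/2$, this holds because Theorem~\ref{thm:extreme}(ii) gives $\kappa^*\ge2$. If $L<1/2$, fix a large $N$ and use the $N$ intervals of Lemma~\ref{lem:extract}. Lemma~\ref{lem:couple} selects one word from each, and a vector $P$. For small $\varepsilon$, Lemma~\ref{lem:extract} finds among these words a $(p,q)$-code, with $(p,q)$ admissible and $p/q\ge N/(\lceil LN\rceil+1)$. The corresponding entries of $P$ show that
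\[
R-\varepsilon-o(1)\le R_{p/q}\big(\eta-\varepsilon-o(1)\big).
\]
For fixed $N$ only finitely many pairs $(p,q)$ occur. By closedness one of them has $R\le R_{p/q}(\eta)$. Letting $N\to\infty$ gives $\kappa^*\ge1/L$.

For the last statement, $2^{1+1/M}$ is achievable exactly when $\kappa^*\ge M$. This certainly holds if $R\le R_M(\eta)$. The converse follows from the monotonicity of $R_{p/q}$, together with Lemma~\ref{lem:stable} when $M\ge3$.
\end{proof}

\noindent{\bf Example.}
Let $\eta=0.1$. Then $R_\infty(\eta)\approx0.91$ and $h(\frac12-\eta)\approx0.97$. The trusting scheduler can thus use about $91\%$ of the bits, while the cautious one still approaches $c_r$. Protecting the whole message by an error-correcting code would leave at most $1-h(0.1)\approx53\%$. If the trusting scheduler uses $98\%$, then the cautious one cannot improve on plain doubling in the limit.

\section{Multiple instances, bidding and searching on the line}

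We consider three further problems, each with $n$ non-adaptive queries and at most $e$ wrong answers.

In {\em $k$-instance scheduling}~\cite{ZCC}, each contract is devoted to one of $k$ instances, and the lengths need not increase. The queries concern $T$. Here $\ell(X,T)$ is the minimum, over the instances, of the longest contract completed for that instance. The optimal robustness is $r_k=(k+1)^{k+1}/k^k$.

In {\em online bidding}~\cite{CK}, a strategy is an increasing sequence of bids, and the queries concern a target $u\ge1$. The ratio is $S_i/u$, where $x_i$ is the first bid that is at least $u$. The optimal robustness is~4.

In {\em searching on the line}~\cite{BN}, a searcher walks to distances $x_1,x_2,\dots$ on alternate sides of the origin, with $x_{i+2}>x_i$. The queries concern the side and the distance $u\ge1$ of a target. If it is found in excursion $i$, the ratio is $1+2S_{i-1}/u$. The optimal robustness is~9. Hints that are either entirely correct or adversarial were studied in~\cite{Hint}.

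\begin{theorem}\label{thm:other}
Let $0\le e<n/2$ and $\kappa=\kappa(n,e)$. Among deterministic strategies of optimal robustness, the best ratio against $e$ wrong answers is $k(1+1/k)^{k+1/\kappa}$ for $k$-instance scheduling, $2^{1+1/\kappa}$ for online bidding, and $1+2\cdot4^{1/\kappa}$ for searching on the line.
\end{theorem}
\begin{proof}
Put $a=1+1/k$. Let $\Phi(t)$ be $ka^{k+t}$, $2^{1+t}$ or $1+2\cdot4^t$, respectively. The proof of Theorem~\ref{thm:exact} uses only two facts about schedules, namely~\eqref{eq:exp} and Lemma~\ref{lem:rigid}. We verify their analogues, with $\Phi(t)$ in place of $2^{1+t}$.

First, each input has a phase $\theta$, and for each $\varphi\in[0,1)$ some strategy has ratio at most $\Phi(\{\theta-\varphi\})$. For scheduling, take $\theta=\log_aT$, and assign the lengths $(a-1)a^{\varphi+i-k-2}$, $i\ge1$, to the instances in cyclic order. For bidding, take $\theta=-\log u$ and the bids $2^{i-\varphi}$, $i\ge0$. For a target on side $s\in\{0,1\}$, take $\theta=(s-\log u)/2$, and walk to distance $2^{i-2\varphi}$ on side $i\bmod2$, $i\ge0$. In each case the bound follows by summing a geometric series, and $\Phi(1)$ is the optimal robustness.

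For the second fact, let $(x_i)$ be any positive sequence with $S_{i+k}\le r_kx_i$ for large $i$. We claim that $S_{i+1}/S_i\to a$. Put $\Delta_i=\ln(S_i/S_{i-1})$ and
\[
\psi(\Delta)=k\Delta-\ln(1-\exp(-\Delta))-\ln r_k.
\]
The function $\psi$ is strictly convex on $(0,\infty)$, and has minimum $0$ at $\ln a$. The hypothesis says that $\psi(\Delta_i)\le\sum_{j=1}^k(\Delta_i-\Delta_{i+j})$. The right sides telescope and $\Delta_i>0$, so $\sum_i\psi(\Delta_i)$ converges. Hence $\Delta_i\to\ln a$.

In an $r_k$-robust schedule, keep only the contracts that are longer than all earlier ones for the same instance, and sort their lengths as $x_1\le x_2\le\cdots$. If $\ell(X,T)>x_i$, then all kept contracts of length at most $x_i$ have finished, and so have $k$ longer ones. Thus $\ell(X,T)\le x_i$ for $T<S_{i+k}$, which gives $S_{i+k}\le r_kx_i$. By the claim, the ratio at $T\in[S_{i+k-1},S_{i+k})$ is at least $(ka^k-o(1))T/S_{i+k-1}$.

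For bidding and searching, a target just beyond $x_i$ gives $S_{i+1}\le4x_i$. By the claim with $k=1$, we have $x_{i+1}/x_i\to2$. A target $u$ reached in step $i$ then has ratio $(2+o(1))x_i/u$ for bidding, and $1+(2+o(1))x_i/u$ for searching.

Now consider, for $\theta\in[0,1)$ and large $t$, the interruptions $a^{t+\theta}$, the bidding targets $2^{t-\theta}$, or the targets at distance $4^{t-\theta}$ on one fixed side. Exactly as in Lemma~\ref{lem:rigid}, for fixed $\rho<\Phi(L)$ the values of $\theta$ at which a strategy has ratio at most $\rho$ lie in an arc of length $L$.
\end{proof}

\section{Conclusion}

At optimal robustness, the value of $n$ noisy non-adaptive queries is captured by one combinatorial parameter, which is the same for all the problems that we considered. Since $\kappa(n,e)$ is within~1 of $A(n,2e+1)$, finding the exponent in Corollary~\ref{cor:thresholds}(i) is equivalent to finding the optimal rate of binary codes.

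Two questions remain open. The first is the exact value of $\opt_r(n,e)$ for $r>4$, where robust schedules need not be close to exponential. The second is the tradeoff of Section~\ref{sec:shared} when a single decoder must meet both bounds in~\eqref{eq:ach}. Our lower bounds apply to that setting, but our construction uses two decoders.

\end{document}
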